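# Complete Asymptotic Expansion of Stochastic Complexity for Fully Observed Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The difficult part of stochastic complexity is the regret, the normalizing sum of the Normalized Maximum Likelihood (NML) distribution. For one multinomial variable, Szpankowski's expansion approximates this sum to any order in the sample size $N$. Kontkanen, Buntine, Myllymäki, Rissanen and Tirri (2003) set the goal of extending it to general graphical models. We prove that the regret of every fixed, fully observed graphical model on finite-valued variables, whether directed, undirected or a chain graph, has a complete asymptotic expansion in rational powers of $N$ and integer powers of $\log N$. The sum runs over all data sets, including those whose estimate lies on the boundary. Consequently, for each such model and each $\delta>0$, the log-regret can be computed within $\varepsilon$ in time $\varepsilon^{-\delta}$ times a polynomial in $\log N$. Logarithms occur already for Naive Bayes, and exponents with arbitrarily large denominators occur in networks with shared parameters, which the theorem also covers. Full observation cannot be dropped: we give a Bayesian network with one latent variable whose regret depends on the arithmetic of $N$ and has no such expansion.

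## 1 INTRODUCTION

The Minimum Description Length (MDL) principle compares model classes by the code lengths that they give to the data. In its modern form, this code length, the *stochastic complexity*, is defined by the NML distribution (Shtarkov, 1987; Rissanen, 1996). Its normalizing constant, the *regret*, is a sum over all data sets of the given size.

Kontkanen et al. (2003) gave exact algorithms for the regret of the multinomial and Naive Bayes classes, and used them to test three approximations. By far the most accurate was based on the expansion of Szpankowski (1998), which continues Rissanen's formula with terms of order $N^{-1/2}$, $N^{-1}$ and so on. That expansion comes from a generating function special to one multinomial variable. The authors expected a similar formula for Naive Bayes, and named its extension to general graphical models as their theoretical goal.

Since then, exact algorithms have been improved for the multinomial (Kontkanen & Myllymäki, 2007), Naive Bayes (Mononen & Myllymäki, 2007) and forests (Mononen & Myllymäki, 2008). For general Bayesian networks, the regret has been estimated by sampling (Roos, 2008) or replaced by products of multinomial terms (Silander, Roos, Kontkanen, & Myllymäki, 2008; Silander, Leppä-aho, Jääsaari, & Roos, 2018).

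On the asymptotic side, Jacquet and Szpankowski (2004) found the constant term for Markov sources. Takeuchi and Barron (2024) established it for wide families, mostly with the estimate confined to a compact interior set. The closest general higher-order result that we know is due to Dowty (2015), who expands the regret of exponential families to all orders. He also confines the estimate to a compact interior set, and assumes Cramér's condition, which excludes discrete data. For graphical models these restrictions remove the main difficulty, since even the $N^{-1/2}$ term comes from data sets with very small counts.

In this paper we prove that a complete expansion exists, without any restriction on the data, for all fully observed Bayesian networks, Markov random fields and chain graph models on finite-valued variables. It also exists for all log-linear classes with integer features and all classes with a rational maximum likelihood estimator. Neither a generating function nor a closed form for the estimator is needed. The model class is fixed throughout, and all constants may depend on it.

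The proof uses resolution of singularities. Its use for asymptotics goes back to Atiyah (1970), among others. It has been applied to lattice sums of powers of polynomials (Essouabri, 1997), and it is the main tool in the study of singular Bayesian marginal likelihoods (Rusakov & Geiger, 2005; Watanabe, 2009). The regret poses an additional problem. Its terms concentrate near the model on a scale that falls to the lattice spacing at the boundary, so the error made by replacing the sum with an integral is not negligible. We keep this error exactly, and show that in resolved coordinates it has as many derivatives as we wish.

Section 2 defines the model classes and proves the estimate that we need about their likelihoods. Section 3 proves the expansion, gives its first correction term for Bayesian networks, and derives the algorithm. Section 4 shows that logarithms and fractional exponents occur, and that a latent variable can destroy the expansion. Section 5 concludes.

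## 2 STOCHASTIC COMPLEXITY FOR GRAPHICAL MODELS

### 2.1 THE NML AND THE REGRET

Let $\mathcal X$ be the set of possible data vectors, with $n=|\mathcal X|<\infty$. A model class $\mathcal M$ is a nonempty set of strictly positive distributions on $\mathcal X$, extended to $N$ independent observations. For a nonzero vector $u$ of nonnegative real counts, write $|u|=\sum_x u_x$ and
$$\ell(u)=\sup_{p\in\mathcal M}\sum_x u_x\log p_x,\qquad D(u)=\sum_x u_x\log\frac{u_x}{|u|}-\ell(u)\ge0 .$$
The stochastic complexity of data with counts $u$ is $-\ell(u)+\log R_N$, where $R_N$ is the regret. With $\sigma(t)=t^te^{-t}/\Gamma(t+1)$,
$$R_N=\sum_{|u|=N}\frac{N!}{\prod_x u_x!}\,e^{\ell(u)}=\frac1{\sigma(N)}\sum_{|u|=N}e^{-D(u)}\prod_x\sigma(u_x).\tag{1}$$

We write $R^1_{K,N}$ for the regret of one variable with $K$ values. Szpankowski (1998) proved that $N^{-(K-1)/2}R^1_{K,N}$ has a complete expansion in powers of $N^{-1/2}$. In particular,
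$$R^1_{2,N}=\sqrt{\frac{\pi N}2}+\frac23+\frac1{12}\sqrt{\frac{\pi}{2N}}-\frac4{135N}+O(N^{-3/2}).\tag{2}$$

We call a sequence *expandable* if, for every $M$, it differs by $O(N^{-M})$ from a finite sum of terms $cN^q(\log N)^j$ with $q\in\mathbb Q$ and $j\in\mathbb N$. Such expansions are unique, and are preserved by sums and products. By Stirling's series, $\sigma(N)$ and $1/\sigma(N)$ are expandable.

### 2.2 THE MODEL CLASSES

Divide the variables into blocks $y_1,y_2,\ldots$, and let $z_b$ be a list of variables from the blocks before $y_b$. A *log-linear network* is the class
$$P(x\mid\theta)=\prod_b\frac{\exp(\theta_b\cdot t_b(z_b,y_b))}{\sum_y\exp(\theta_b\cdot t_b(z_b,y))},\tag{3}$$
where the feature vectors $t_b$ have integer entries and the real vectors $\theta_b$ vary freely.

Blocks of one variable with indicator features give the Bayesian networks. A single block gives the log-linear classes, including Markov random fields on arbitrary graphs. General blocks give the chain graph models of Lauritzen (1996), and also allow parameters to be shared within a block.

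We also consider classes whose maximum likelihood estimator is a rational function of the positive counts. These include the staged tree models, which describe context-specific independence.

### 2.3 THE MAXIMUM LIKELIHOOD AS A FUNCTION OF THE COUNTS

We use multi-index notation. Call $\mathcal M$ *tame* if, for every nonempty $S\subseteq\mathcal X$, the following hold on the set $(0,\infty)^S$ of count vectors with support $S$.

- **(T1)** The function $\ell$ is real analytic, and the functions $\hat p_x=\exp(\partial_x\ell)$, $x\in S$, are semialgebraic.
- **(T2)** For each $\beta\in\mathbb N^S$ with $|\beta|\ge2$ there is a $C$ such that
$$|\partial^\beta D(u)|\le C\,u^{-\beta/2}\exp(CD(u)/u_*)$$
whenever $u_*=\min\{u_x:\beta_x>0\}\ge1$.

If $p$ maximizes the likelihood of $u$ over the closure of $\mathcal M$, the linear function $u'\mapsto\sum_{x\in S} u'_x\log p_x$ touches $\ell$ from below at $u$. Hence $p_x=\hat p_x(u)$ for $x\in S$.

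**Lemma 1.** *Log-linear networks and classes with a rational maximum likelihood estimator are tame.*

*Proof.* For (T2) it is enough to show that, for $x\in S$ and $|\gamma|\ge1$,
$$|\partial^\gamma\partial_xD|\le C\prod_y\big(e^{D/u_y}/u_y\big)^{\gamma_y}.\tag{4}$$
Indeed, choose $x$ with $\beta_x>0$ and $u_x=u_*$, and obtain $\gamma$ by lowering $\beta_x$ by one. Then $u^{-\gamma}=u_*u^{-\beta}\le u^{-\beta/2}$.

Now $\partial_xD=\log u_x-\log|u|-\log\hat p_x$. The logarithm of a nonzero linear form with nonnegative coefficients has $\gamma$-th derivative $O(u^{-\gamma})$, so only $\log\hat p_x$ needs attention.

A rational estimator has the form $\hat p_x=c_x\prod_j(h_j\cdot u)^{h_{jx}}$, where the integer vectors $h_j$ sum to zero and each has entries of one sign (Huh, 2014; Duarte, Marigliano, & Sturmfels, 2021, Theorem 1). Therefore
$$\ell(u)=\sum_xu_x\log|c_x|+\sum_j(h_j\cdot u)\log|h_j\cdot u|.$$
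This extends to every support, because $\ell(u+t\mathbf 1)\to\ell(u)$ as $t\downarrow0$. Both (T1) and (4) follow.

For a log-linear network, fix a block. Let $w_c$ be the count of its cell $c=(z,y)$, and let $n_z=\sum_yw_{(z,y)}$. Let $a_c$ be the feature vector of $c$ followed by the indicator vector of $z$. In the cone generated by all the $a_c$, take the smallest face containing those with $w_c>0$. This face depends only on $S$. Let $A$ have as columns the $a_c$ in this face, with redundant rows removed.

By the theory of extended maximum likelihood (Lauritzen, 1996; Fienberg & Rinaldo, 2012), there is a unique positive vector $m$ with $Am=Aw$ and $\log m$ in the row space of $A$, and the block contributes $\sum_cw_c\log(m_c/n_z)$ to $\ell$. The vector $m$ is analytic in $w$ by the inverse function theorem. It is semialgebraic because the row space condition is a system of binomial equations. As $\hat p_x$ is the product of the ratios $m_c/n_z$ over the blocks, (T1) holds.

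Put $\Lambda=\operatorname{diag}(m)$ and $Q=A^{\mathsf T}(A\Lambda A^{\mathsf T})^{-1}A\Lambda$. For fixed $A$, this matrix is bounded uniformly over all positive diagonal $\Lambda$ (Stewart, 1989; Todd, 1990). Differentiation gives
$$m_c\frac{\partial\log m_{c'}}{\partial w_c}=Q_{c'c},\qquad \frac{\partial Q_{c'c}}{\partial\log m_e}=1_{e=c}\,Q_{c'c}-Q_{c'e}Q_{ec}.$$
By induction, $\partial_w^\gamma\log m_{c'}$ is $m^{-\gamma}$ times a polynomial in the entries of $Q$. It is therefore $O(m^{-\gamma})$.

It remains to bound $m$ from below. Let $\tilde p$ be the product of the empirical conditional distributions of the blocks. Then
$$D=\sum_xu_x\log\frac{u_x}{|u|\tilde p_x}+\sum_{\text{blocks}}\sum_c\Big(w_c\log\frac{w_c}{m_c}-w_c+m_c\Big).$$
The first sum and each bracket are nonnegative. If $y\in S$ belongs to the cell $c$, it follows that $m_c\ge w_ce^{-1-D/w_c}\ge u_ye^{-1-D/u_y}$. This proves (4). ∎

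## 3 STOCHASTIC COMPLEXITY APPROXIMATIONS OF EVERY ORDER

Let $\mathcal M$ be tame, and let $\mathcal M^\circ$ be its closure in the open simplex. The map $\hat p$ is an analytic retraction onto $\mathcal M^\circ$, so this set is a connected semialgebraic manifold. Let $d$ be its dimension and $V=\int\sqrt{|I(\theta)|}\,d\theta$ its volume in the Fisher metric.

**Theorem 1.** *For every tame class, $0<V<\infty$, and there are rational numbers $0<q_1<q_2<\cdots$ tending to infinity and polynomials $P_j$ of degree less than $n$ such that, for every $M>0$,*
$$R_N=\Big(\frac N{2\pi}\Big)^{d/2}V\Big(1+\sum_{q_j\le M}\frac{P_j(\log N)}{N^{q_j}}+o(N^{-M})\Big).\tag{5}$$
*In particular, this holds for every log-linear network and every class with a rational maximum likelihood estimator.*

Taking logarithms gives a complete expansion of the log-regret. Sections 3.1–3.3 prove that $R_N$ is expandable, and Section 3.4 identifies the leading term.

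### 3.1 FROM THE SUM TO AN INTEGRAL

Choose smooth functions $\chi_o$, $o\in\mathcal X$, that sum to one on the simplex, with $\chi_o(p)=0$ unless $p_o>1/(2n)$. Insert $\chi_o(u/N)$ into the last sum in (1), and fix $o$.

For $Y\subseteq\mathcal X\setminus\{o\}$ and $v\in\mathbb N^Y$, let $\Sigma_{Y,v}(N)$ be the part of this sum with $u_Y=v$. Put $G=\mathcal X\setminus Y$ and $F=G\setminus\{o\}$. We prove by induction on $|F|$ that $\Sigma_{Y,v}$ is expandable, with powers of $\log N$ below $n$. The case $Y=\emptyset$ is the one we need.

For a positive integer $T$, let $\Sigma^T$ be the part of $\Sigma_{Y,v}$ in which $u_x>T$ for all $x\in F$. By inclusion and exclusion, $\Sigma_{Y,v}-\Sigma^T$ is a finite signed sum of sequences $\Sigma_{Y',v'}$ with larger $Y'$. It is zero if $F$ is empty. So it is enough to prove the following.

> For every $M$ there is a $T$ such that $\Sigma^T$ has an expansion of the required form with error $O(N^{-M})$.

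The freedom to choose $T$ last is essential.

Regard $u_G$ as a real variable, set $N=|v|+|u_G|$, and let
$$\Omega=\{u_G:\ u_x>1\text{ for }x\in G,\ \ u_o>N/(3n)\}.$$
In the coordinates $(N,u_F)$, differentiation in $u_x$ is $\nabla_x=\partial_x-\partial_o$. Let $\eta$ be smooth, zero below $1/3$ and one above $2/3$, and define
$$f=\chi_o(u/N)\,e^{-D(u)}\prod_{x\in G}\eta(u_x-T)\sigma(u_x).$$
For fixed $N$, this is a smooth, compactly supported function of $u_F$. For large integers $N$, its sum over $u_F\in\mathbb Z^F$ is a constant multiple of $\Sigma^T(N)$.

Let $L$ be even and let $B_L$ be the Bernoulli polynomial. The Euler–Maclaurin formula, applied in each coordinate, says that this sum is exactly
$$\Psi(N)=\int\tilde f\,du_F,\qquad \tilde f=\sum_{J\subseteq F}\Big(\prod_{x\in J}\frac{-B_L(\{u_x\})}{L!}\Big)\Big(\prod_{x\in J}\nabla_x^L\Big)f,\tag{6}$$
where $\{\cdot\}$ is the fractional part. The function $\Psi$ is continuous in real $N$ and vanishes for small $N$.

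### 3.2 THE INTEGRAND IN RESOLVED COORDINATES

On the cube $(0,1)^k$, call a function *regular* if it extends analytically to a neighborhood of the closed cube. A *unit* is a regular function with no zero on the closed cube, and a *meromorphic* function is a regular function divided by a monomial. We use the following standard consequence of the theorem of Hironaka (1964).

**Lemma 2.** *Let $\Omega\subseteq\mathbb R^k$ be connected, open and semialgebraic. Let $g_1,g_2,\ldots$ be finitely many analytic semialgebraic functions on $\Omega$, including the coordinates. There are finitely many injective analytic charts $\phi:(0,1)^k\to\Omega$, and smooth functions $\rho_\phi$ on $[0,1]^k$ vanishing near the faces $s_i=1$, such that*
$$\int_\Omega h=\sum_\phi\int\rho_\phi\,(h\circ\phi)\,|\det\phi'|\,ds$$
*for all integrable $h$. In each chart:*

1. *The Jacobian and every nonzero $g_j$ have the form $s^\alpha\cdot\text{unit}$ with $\alpha\in\mathbb Z^k$.*
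2. *For each such $g_j$, the entries of $\alpha$ are all nonnegative or all nonpositive. If $\alpha\ne0$, then $|\log|g_j||\ge2$ on the chart.*
3. *If the exponent of $g_1$ is nonzero, its unit is constant.*

*Proof.* The Zariski closure of the graph of $(g_j)$ in a product of projective lines is irreducible of dimension $k$. Choose a proper subvariety containing its singular locus, the boundary of the graph in its real points, and the zeros and poles of the nonzero $g_j$ and of the volume form. Hironaka's theorem gives a smooth projective variety mapping onto the closure, isomorphically outside this subvariety, in which the preimage of the subvariety has simple normal crossings.

Near a real point, each open coordinate orthant either maps into the graph or misses it, and property 1 holds. Each $g_j$ is a morphism to the projective line, so $g_j$ or $1/g_j$ is regular there. Shrinking the neighborhood gives property 2, and absorbing a root of a unit into one coordinate gives property 3. The real points form a compact set, so we finish with a finite partition of unity. ∎

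Let $S=G\cup\{y\in Y:v_y>0\}$ be the support of $u$. Put $\lambda_x=N\hat p_x$ for $x\in S$, and $\lambda_0=N-\sum_{x\in S}\lambda_x\ge0$. For $x\in G$, define
$$t_x=\log\frac{u_x}{\lambda_x},\qquad z_x=\frac{u_x-\lambda_x}{\sqrt{u_x}},\qquad \delta_x=u_x(e^{-t_x}-1+t_x)\ge0 .$$
Since $D=\sum_{x\in S}u_x\log(u_x/\lambda_x)$, there is a constant $c>0$ with
$$e^{-D}=c\,e^{-E}\prod_{y\in S\setminus G}\lambda_y^{v_y},\qquad E=\lambda_0+\sum_{y\in S\setminus G}\lambda_y+\sum_{x\in G}\delta_x .\tag{7}$$

By (T1), we may apply Lemma 2 to $g_1=\sqrt N$ and to the functions $u_x$, $\sqrt{u_x}$, $u_x/\lambda_x$, $z_x$ for $x\in G$, and $\lambda_0$, $\lambda_y$ for $y\in S\setminus G$. The charts do not depend on $L$ or $T$. If some $u_x$, $x\in G$, is bounded on a chart, then $\tilde f$ vanishes there for large $T$, and we discard the chart.

**Lemma 3.** *Let $r\ge1$, and let $L\ge3r+3$ be even. For all sufficiently large $T$, the function $\tilde f$ has bounded derivatives up to order $r$ in every remaining chart.*

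*Proof.* Fix a chart. We first find the faces at which $e^{-E}$ vanishes to high order. We then show that the suitably normalized derivatives of $D$ are singular only at those faces.

*The faces at which $e^{-E}$ is small.* Call $x\in G$ *matched* if $u_x/\lambda_x$ is a unit. In that case $t_x$ is regular. Since $z_x=\sqrt{u_x}(1-e^{-t_x})$,
$$\delta_x=z_x^2\cdot\text{unit},\qquad \sqrt{u_x}\,t_x=z_x\cdot\text{unit}.\tag{8}$$
If $x$ is unmatched, then $|t_x|\ge2$. Wherever $u_x\ge T$, this gives
$$\delta_x\ge u_x|t_x|/2\ge u_x/2+T|t_x|/4.\tag{9}$$

Let $I$ be the set of indices $i$ for which at least one of the following holds:

- $s_i$ has a negative exponent in $\lambda_0$, in some $\lambda_y$ with $y\in S\setminus G$, or in $z_x$ for a matched $x$;
- $s_i$ has a nonzero exponent in $u_x$ or $u_x/\lambda_x$ for an unmatched $x$.

Put $\mu=\prod_{i\in I}s_i$. By property 2 of Lemma 2, for each $i\in I$ the function responsible for it is at least a constant times $1/s_i$ in absolute value, or else $|t_x|\ge\log(1/s_i)-O(1)$ for an unmatched $x$. All terms of $E$ are nonnegative. Thus (8) and (9) give $E\ge(T/4)\log(1/s_i)-C_T$ on the support of $\tilde f$. Averaging over the at most $n$ elements of $I$, we obtain
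$$e^{-E}\le C'_T\,\mu^{T/(4n)}\quad\text{on the support of }\tilde f.\tag{10}$$

Let $\mathcal A$ be the ring of functions $\mu^{-j}P$, where $P$ is a polynomial in the $\log s_i$, $i\in I$, with coefficients smooth on the closed cube. We say that such a function has *order* at most $j$. Differentiation in $s$ preserves $\mathcal A$ and raises the order by at most one. By (8) and the definition of $I$, the ring $\mathcal A$ contains $E$, the product in (7), and all the functions $\sqrt{u_x}\,t_x$.

*The derivatives of $D$.* We claim that
$$u^{\beta/2}\nabla^\beta D\in\mathcal A\qquad(\beta\in\mathbb N^F,\ |\beta|\ge1).\tag{11}$$
A monomial times a unit is regular if it is bounded. This applies to $u_x^{-1/2}$, $N^{-1/2}$, $(u_x/N)^{1/2}$ and $(u_x/u_o)^{1/2}$. As $\nabla_xD=t_x-t_o$, the claim holds for $|\beta|=1$.

Let $|\beta|\ge2$. The vector fields $\nabla_x$ have meromorphic coefficients in the chart, and the $s$-derivatives of each $t_x$ are meromorphic. Hence $H=u^{\beta/2}\nabla^\beta D$ is meromorphic. We must show that it has no pole along $s_i=0$ when $i\notin I$.

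Let $s_i\to0$ with the other coordinates fixed. Then $E$ stays bounded, so (7) gives $D\le C_0\log(1/s_i)+O(1)$, where $C_0$ depends only on the chart. Expanding $\nabla^\beta$, and using (T2) and $u_x\le3nu_o$, we get
$$|H|\le C\exp\big(CD/\min\nolimits_{x\in G}u_x\big).$$
Each $u_x$ has a nonzero, nonpositive exponent vector. So $\min_xu_x>2CC_0$ when all the coordinates are small. For an open set of values of the other coordinates, we therefore have $H=O(s_i^{-1/2})$. The order of a pole is an integer, so there is no pole. This proves (11).

*The integrand.* For $\varphi(t)=\eta(t-T)\sigma(t)$, each function $t^{j/2}\varphi^{(j)}(t)$ is smooth in $t^{-1/2}\in[0,1]$, because Stirling's series may be differentiated term by term. The functions $u^{\alpha/2}\nabla^\alpha\chi_o(u/N)$ are also smooth on the closed cube. The product and chain rules, with (7) and (11), now give
$$u^{\alpha/2}\nabla^\alpha f=e^{-E}A_\alpha,\qquad A_\alpha\in\mathcal A,$$
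where the order of $A_\alpha$ is bounded independently of $T$.

Every $s$-derivative of order at most $r$ of this function is again $e^{-E}$ times an element of $\mathcal A$ whose order is bounded independently of $T$. It vanishes unless all $u_x\ge T$, and the bound (10) holds throughout that region. So it is bounded once $T$ is large.

Finally, by (6), $\tilde f$ is a finite sum of such functions multiplied by constants and by factors $u_x^{-L/2}B_L(\{u_x\})$. With $\tau=u_x^{-1/2}$, which is regular, each factor is $\tau^LB_L(\{\tau^{-2}\})$. The periodic Bernoulli function is of class $C^{L-2}$, and each derivative in $\tau$ costs at most $\tau^{-3}$. These factors therefore have $r$ bounded derivatives as well. ∎

### 3.3 THE EXPANSION

In each chart, $1/N=cs^\kappa$ with $c>0$ and $0\ne\kappa\in\mathbb N^{|G|}$. The Jacobian divided by $N$ is $s^{\gamma-\mathbf 1}$ times a unit, with $\gamma\in\mathbb Z^{|G|}$. If $\kappa_i=0$ then $\gamma_i>0$, since large negative powers of $N$ are integrable over $\Omega$.

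For large $\operatorname{Re}\zeta$, the Mellin transform of $\Psi$ is thus
$$Z(\zeta)=\int_0^\infty\Psi(N)N^{-\zeta-1}dN=\sum_\phi c^\zeta\int h_\phi(s)\prod_is_i^{\gamma_i+\kappa_i\zeta-1}\,ds,$$
where $h_\phi$ is $\rho_\phi\tilde f$ times a unit.

Given $M$, choose $m\ge2$ so that $\gamma_i-(M+1)\kappa_i+m>0$ whenever $\kappa_i>0$, in all charts. Then choose $L$ and $T$ by Lemma 3 with $r=nm$. Integrate by parts $m$ times in each variable with $\kappa_i>0$, using
$$\int_0^1h\,s^{a-1}ds=\frac{(-1)^m}{a(a+1)\cdots(a+m-1)}\int_0^1h^{(m)}s^{a+m-1}ds .$$
This continues $Z$ meromorphically to $\operatorname{Re}\zeta>-M-1$. There it has finitely many poles, all rational and of order at most $n$, and it is $O(|\operatorname{Im}\zeta|^{-2})$ in vertical strips.

Since $\Psi$ is continuous, the inversion formula $\Psi(N)=\frac1{2\pi i}\int Z(\zeta)N^\zeta d\zeta$ holds pointwise. Move the contour to a line without poles between $-M-1$ and $-M$. A pole at $q$ contributes $N^q$ times a polynomial in $\log N$ of degree less than $n$, and the remaining integral is $O(N^{-M})$. This completes the induction, so $R_N$ is expandable.

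### 3.4 THE LEADING TERM

To obtain (5), it remains to show that $R_N\sim(N/2\pi)^{d/2}V$. If $d=0$, the class is one distribution and both sides equal one. Let $d\ge1$.

Insert into (1) a continuous weight $\varphi(u/N)$ with compact support in the open simplex. There $D$ vanishes exactly on $\mathcal M^\circ$, and near $\mathcal M^\circ$ it is asymptotic to half the squared Fisher distance from that manifold. Stirling's formula and Laplace's method give $(N/2\pi)^{d/2}\big(\int_{\mathcal M^\circ}\varphi+o(1)\big)$, with the integral in Fisher volume. This is the usual interior calculation (Rissanen, 1996). We must show that the counts with $\min_xu_x\le\varepsilon N$ contribute little.

For a maximizer $p$ of the likelihood, the Hellinger bound gives $D(u)\ge\|\sqrt u-\sqrt{Np}\|^2$. The counts with $\min_xu_x\le\varepsilon N$ and $\min_xp_x>2\varepsilon$ are therefore exponentially negligible. For the others, $\sqrt p$ lies in
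$$A_\varepsilon=\{\sqrt p:\ p\in\overline{\mathcal M},\ \min\nolimits_xp_x\le2\varepsilon\}.$$

A bounded semialgebraic set $A$ of dimension at most $d$ has finite Hausdorff measure $\mathcal H^d(A)$. It can be covered by $C(\mathcal H^d(A)h^{-d}+h^{1-d})$ balls of radius $h\le1$, with $C$ uniform over a bounded semialgebraic family (Yomdin & Comte, 2004, Chapters 3 and 5). In particular, $V=2^d\mathcal H^d(\sqrt{\mathcal M^\circ})$ is finite. Also $\mathcal H^d(A_\varepsilon)\to0$ as $\varepsilon\to0$, because the frontier of $\mathcal M^\circ$ has dimension less than $d$.

Take $h=N^{-1/2}$. The counts whose $\sqrt p$ lies in the ball with center $a$ contribute at most
$$C\sum_{|u|=N}\sqrt N\prod_x(1+u_x)^{-1/2}e^{-(\sqrt{u_x}-\sqrt Na_x)^2/2}.$$
This is $O(1)$: the factor of the largest count cancels $\sqrt N$, and the sums over the other counts are uniformly bounded. Hence the boundary contribution is at most $C\mathcal H^d(A_\varepsilon)N^{d/2}+o(N^{d/2})$. Letting $\varepsilon\to0$ proves Theorem 1. ∎

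### 3.5 THE SZPANKOWSKI TERM FOR BAYESIAN NETWORKS

Consider a Bayesian network whose $i$th variable has $r_i\ge2$ values. Let $\theta_{ijk}$ be the probability of its value $k$ under the parent configuration $j$, and let $P_{ij}(\theta)$ be the probability of that configuration. Put $\Phi=\prod_{i,j}P_{ij}^{(r_i-1)/2}$ and $d\omega=\prod\theta_{ijk}^{-1/2}d\theta$. Let $\omega_{ijk}$ be the corresponding measure on the face $\theta_{ijk}=0$, with the vanishing parameter omitted.

**Proposition 1.** *For every fully observed Bayesian network, $V=\int\Phi\,d\omega$ and*
$$\log R_N=\frac d2\log\frac N{2\pi}+\log V+\frac{\sqrt{2\pi}}{3V\sqrt N}\sum_{i,j,k}\int\frac{\Phi}{\sqrt{P_{ij}}}\,d\omega_{ijk}+o(N^{-1/2}).\tag{12}$$

*Proof.* As in Xie and Barron (2000), we compare the maximum likelihood with the Dirichlet$(1/2)$ mixture. Put
$$g(t)=\frac{\sqrt{2\pi}\,t^te^{-t}}{\Gamma(t+1/2)},\qquad \Phi_N=\prod_{i,j}\frac{\Gamma(n_{ij}+r_i/2)\,e^{n_{ij}}}{\sqrt{2\pi}\,n_{ij}^{n_{ij}}N^{(r_i-1)/2}},$$
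where $n_{ij}$ and $n_{ijk}$ are the usual counts. The Dirichlet integral gives the identity
$$R_N=\Big(\frac N{2\pi}\Big)^{d/2}\int\mathbb E_\theta\Big[\Phi_N\prod_{i,j,k}g(n_{ijk})\Big]d\omega.\tag{13}$$
Here $g(t)=1+O(1/(1+t))$, and each factor of $\Phi_N$ is $(n_{ij}/N)^{(r_i-1)/2}+O(N^{-1/2})$.

Since $\mathbb E|\sqrt{n_{ij}/N}-\sqrt{P_{ij}}|\le N^{-1/2}$, the quantity $\sqrt N(\mathbb E\Phi_N-\Phi)$ is uniformly bounded. It tends to zero at interior $\theta$ by Taylor's formula. Hence $\int\mathbb E\Phi_N\,d\omega=\int\Phi\,d\omega+o(N^{-1/2})$.

Order the triples $e=(i,j,k)$ with parents before children, and write
$$\prod_eg(n_e)-1=\sum_e(g(n_e)-1)\prod_{e'<e}g(n_{e'}).$$
In the term $e$, substitute $\theta_e=t/N$, keeping the other rows and the ratios within its own row fixed. Then $n_e$ tends to a Poisson variable with mean $tP_{ij}$, the counts with $e'<e$ tend to infinity, and $\Phi_N$ tends to the value of $\Phi$ on the face. Multiplied by $\sqrt N$, the contribution of this term to the integral tends to
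$$\kappa\int\frac\Phi{\sqrt{P_{ij}}}\,d\omega_e,\qquad \kappa=\int_0^\infty t^{-1/2}\,\mathbb E[g(\operatorname{Poisson}(t))-1]\,dt .$$

To justify the limit, let $\nu=1+n_{ij}$, whose law does not depend on $\theta_e$. The absolute value of the expectation, multiplied by $\sqrt N$, is at most $C\,\mathbb E[\sqrt\nu/(1+\nu\theta_e)]$. Its integral over $t>t_0$ is at most $C\,\mathbb E\min\{1,(t_0\nu/N)^{-1/2}\}$. This is bounded, and for interior values of the other parameters it tends to zero as $N\to\infty$ and then $t_0\to\infty$.

Finally, comparison with (2) for one binary variable gives $\kappa=\sqrt{2\pi}/3$. ∎

### 3.6 COMPUTING THE NML

The coefficients in (5) need not be known in order to use the expansion. They can be fitted to exact values at small sample sizes, by Richardson extrapolation.

**Corollary 1.** *Fix a log-linear network and $\delta>0$. There is a deterministic algorithm that, given $N\ge2$ and $0<\varepsilon<1$, computes $\log R_N$ within $\varepsilon$ in time $O(\varepsilon^{-\delta}(\log N)^{C})$. The algorithm and the constants depend on the network and on $\delta$.*

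*Proof.* The functions $\hat p_x$ are fixed semialgebraic functions over $\mathbb Q$. So (1) can be evaluated to $b$ bits in time $O((Nb)^{C_1})$, where $C_1$ depends only on the network. Take $M>2C_1/\delta$.

Let $\mathcal V$ be the span of $1$ and the functions $N^{-q_j}(\log N)^l$ with $q_j\le M$ and $l<n$, and let $J$ be its dimension. This space is invariant under dilations. Its members are bounded on $[1,\infty)$ and are determined by their values at $1,2,\ldots,2^{J-1}$.

Let $\psi\in\mathcal V$ interpolate $R_N/N^{d/2}$ at $N_0,2N_0,\ldots,2^{J-1}N_0$. At these points $\psi$ differs from the truncated expansion by $O(N_0^{-M})$. By the properties of $\mathcal V$, it does so on all of $[N_0,\infty)$. Take $N_0=\lceil C_2\varepsilon^{-1/M}\rceil$ for a large constant $C_2$. Use (1) if $N<N_0$, and $\frac d2\log N+\log\psi(N)$ otherwise. The interpolation needs only $O(1+\log(1/\varepsilon))$ bits. ∎

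## 4 THE LIMITS OF THE EXPANSION

Szpankowski's series contains only powers of $N^{-1/2}$. We now show that the more general terms in (5) are needed, and then that the theorem can fail with a latent variable.

### 4.1 LOGARITHMS: THE NAIVE BAYES CASE

Take an observed binary class variable with two binary attributes. The factorization of Kontkanen et al. (2003) gives
$$\sigma(N)R_N=\sum_{h=0}^Nf(h)f(N-h),\qquad f(h)=\sigma(h)\,(R^1_{2,h})^2 .$$
By (2) and Stirling's formula, for some constant $c$,
$$f(h)=\sqrt{\pi/8}\;h^{1/2}+\frac23+c\,h^{-1/2}-\frac4{135h}+O(h^{-3/2}).$$
The generating function of $f$ is therefore a linear combination of $(1-z)^{-3/2}$, $(1-z)^{-1}$ and $(1-z)^{-1/2}$, plus $\frac4{135}\log(1-z)$, plus a series with absolutely summable coefficients. Squaring it gives
$$\sigma(N)R_N=\frac{\pi^2}{64}N^2+c_1N^{3/2}+c_2N-\frac4{135}\sqrt{\frac{\pi N}2}\,\log N+O(N^{1/2}).$$
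Thus the log-regret contains the term
$$-\frac{128\sqrt2}{135\,\pi^{3/2}}\cdot\frac{\log N}{N^{3/2}}.$$
Even for this class, corrections in powers of $N^{-1/2}$ alone cannot reach the $O(N^{-3/2})$ accuracy of the multinomial approximation.

### 4.2 FRACTIONAL EXPONENTS: SHARED PARAMETERS

Let $X_1,\ldots,X_k$ be independent binary variables with a common parameter $\theta$. Let a further binary variable have a free parameter when all $X_i=1$, and be uniform otherwise. This is a log-linear network with two blocks.

**Proposition 2.** *For all sufficiently large $k$, the expansion (5) of this network has a nonzero term with exponent $q=\frac12+\frac1{2k}$.*

*Proof.* Let $k\ge2$. Let $H$ and $H'$ count the ones and zeros among the $kN$ values of the $X_i$, and let $L$ count the data vectors with all $X_i=1$. Write $\langle\cdot\rangle=\int_0^1\mathbb E_\theta(\cdot)\,(\theta(1-\theta))^{-1/2}d\theta$. As in (13),
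$$2\pi\sigma(kN)R_N=\big\langle g(H)g(H')R^1_{2,L}\big\rangle .$$
Substitute $g(H)g(H')=1+(g(H)-1)+(g(H')-1)+O(1/N)$. The last term contributes $O(N^{-1/2})$. So does the second, because its expectation against $R^1_{2,L}$ is $O((1+\sqrt{N\theta^k})/(1+N\theta))$ by the Cauchy–Schwarz inequality.

For the third term, $L\ge N-H'$ gives $R^1_{2,L}=\sqrt{\pi N/2}+O(1+H'/\sqrt N)$. The identity $2\pi\sigma(kN)R^1_{2,kN}=\langle g(H)g(H')\rangle$, symmetry and (2) show that $\langle g(H')-1\rangle=c'N^{-1/2}+O(1/N)$. Hence the third term contributes a constant plus $O(N^{-1/2})$.

For the first term, (2) gives
$$\mathbb E_\theta R^1_{2,L}-\sqrt{\pi N\theta^k/2}-\tfrac23=O\big((1+N\theta^k)^{-1/2}\big).$$
When $N\theta^k=\lambda$ is fixed, the left side tends to
$$\Delta(\lambda)=\mathbb E\,R^1_{2,\operatorname{Poisson}(\lambda)}-\sqrt{\pi\lambda/2}-\tfrac23 .$$
The range $\theta>1/2$ contributes $O(N^{-1/2})$ to the integral of this difference. Dominated convergence on the rest yields
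$$2\pi\sigma(kN)R_N=c_0\sqrt N+c_1+(\kappa_k+o(1))N^{-1/(2k)},\qquad \kappa_k=\frac1k\int_0^\infty\lambda^{\frac1{2k}-1}\Delta(\lambda)\,d\lambda,$$
with $c_0>0$. As $k\to\infty$, we have $\kappa_k\to2\Delta(0)=2/3$. ∎

### 4.3 A LATENT VARIABLE

Let $Z,X,Y$ be binary, let $W$ have $r$ values, and let $U$ be a latent variable with 16 values. Let $\mathcal I_r$ be the class of distributions
$$P(z,x,y,w)=P(z)\Big(\sum_uP(u)P(x\mid z,u)P(y\mid x,u)\Big)P(w\mid z,x,y).$$
This is the instrumental variable network with one additional observed child. Its regret is that of the observed variables.

**Theorem 2.** *If $r$ is sufficiently large, no finite sum of terms $cN^q(\log N)^j$, with $q\in\mathbb R$ and $j\in\mathbb N$, approximates the regret of $\mathcal I_r$ with relative error $o(N^{-4})$.*

The latent variable imposes inequalities on the observed distribution, so the maximum likelihood is not smooth in the counts. A point of nonsmoothness produces periodic Bernoulli terms in the Euler–Maclaurin formula. This mechanism is classical; see Banić and Elezović (2026) for a recent use with multinomial sums. We show that these terms survive summation over the remaining counts. Write $\mathrm e(t)=\exp(2\pi it)$.

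**Lemma 4.** *If $c\in C^{10}(\mathbb R^2)$ has compact support, then uniformly in the positive integers $N$ and $\nu$,*
$$\sum_{a,b\in\mathbb Z}c\Big(\frac aN,\frac bN\Big)\mathrm e\Big(\frac{\nu ab}N\Big)=\frac N\nu\sum_{s,t\in\mathbb Z}c\Big(\frac s\nu,\frac t\nu\Big)\mathrm e\Big(-\frac{Nst}\nu\Big)+O(1).$$

*Proof.* By Poisson summation, the left side is
$$N^2\sum_{s,t}\mathrm e(-Nst/\nu)\iint c(\alpha,\beta)\,\mathrm e\big(N\nu(\alpha-s/\nu)(\beta-t/\nu)\big)\,d\alpha\,d\beta .$$
The integral equals $(N\nu)^{-1}$ times the inverse Fourier transform of $\hat c(\xi,\xi')\,\mathrm e(-\xi\xi'/(N\nu))$ at $(s/\nu,t/\nu)$. The derivatives of order at most four of $\hat c\cdot(\mathrm e(-\xi\xi'/(N\nu))-1)$ have $L^1$ norm $O(1/(N\nu))$. So this inverse transform differs from $c(s/\nu,t/\nu)$ by $O((N\nu)^{-1}(1+|s|/\nu+|t|/\nu)^{-4})$. The total error is $O(N^2(N\nu)^{-2}\nu^2)=O(1)$. ∎

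Inserting the Fourier series of the Bernoulli polynomial, we obtain for $k\ge2$
$$\sum_{a,b}c\Big(\frac aN,\frac bN\Big)B_{k+1}\Big(\Big\{-\frac{ab}N\Big\}\Big)=C_kN\sum_{\nu\ge1}\frac1{\nu^{k+2}}\sum_{s,t}c\Big(\frac s\nu,\frac t\nu\Big)\operatorname{trig}\frac{2\pi Nst}\nu+O(1).\tag{14}$$
Here $C_k\ne0$, and trig is the sine for even $k$ and the cosine for odd $k$. The inner sum has $O(\nu^2)$ terms, so the series converges uniformly in $N\in\mathbb Z$.

*Proof of Theorem 2.* We first write the regret as a sum over $2\times2$ tables.

*The regret.* The closure of the set of conditional distributions $P(x,y\mid z)$ is described by the instrumental inequalities (Pearl, 1995; Bonet, 2001),
$$P(x,y\mid0)+P(x,1-y\mid1)\le1\qquad(x,y\in\{0,1\}).\tag{15}$$
Indeed, a mixture of the 16 deterministic responses amounts to a coupling of $P(\cdot\mid0)$ and $P(\cdot\mid1)$ that avoids the pairs $((x,y),(x,1-y))$, and (15) is Hall's condition for such a coupling. The four left sides add up to two. So the data violate at most one inequality, and equality in one implies the other three.

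Fix $(x,y)$. Let $u_1$ count the data vectors with $(Z,X,Y)=(0,x,y)$, and $u_2$ the others with $Z=0$. Let $u_4$ count those with $(Z,X,Y)=(1,x,1-y)$, and $u_3$ the others with $Z=1$. The inequality is violated exactly when $u_1u_4>u_2u_3$. By concavity, the maximum likelihood is then attained at equality, which means independence in the table with rows $(u_1,u_2)$ and $(u_3,u_4)$.

In this proof, let $D$ denote the function of Section 2.1 for that $2\times2$ independence class. Put
$$f_K(t)=\sigma(t)R^1_{K,t},\qquad w(u)=f_r(u_1)f_{3r}(u_2)f_{3r}(u_3)f_r(u_4).$$
Summing within the four groups of cells gives
$$R_N=R^1_{8r,N}-\frac4{\sigma(N)}\sum_{u_1u_4>u_2u_3}w\,(1-e^{-D}),$$
where all sums have $|u|=N$. Let $w^*$ be $w$ with the columns of the table exchanged. The last sum equals
$$\frac12\sum_{\text{all }u}w\,(1-e^{-D})+\frac12S_N,\qquad S_N=\sum_{u_1u_4>u_2u_3}(w-w^*)(1-e^{-D}).$$
The sum over all $u$ is $\sigma(N)$ times a difference of two regrets: that of the unrestricted class, and that of the class defined by the one equality. Both have rational estimators, so this sum is expandable by Theorem 1. It remains to study $S_N$.

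*Smooth weights.* By Szpankowski's expansion, uniformly for $\xi=u/N$ in the simplex,
$$w-w^*=N^{4r-4}\Big(\sum_{j<10}N^{-j/2}\omega_j(\xi)+O(N^{-5})\Big).$$
Each $\omega_j$ is a linear combination of monomials whose four exponents are at least $r/2-6$. Up to a positive constant,
$$\omega_0=(\xi_1\xi_2\xi_3\xi_4)^{r/2-1}\big((\xi_2\xi_3)^r-(\xi_1\xi_4)^r\big).$$
The remainder contributes $O(N^{-2})$ to $N^{4-4r}S_N$.

Use the coordinates $\alpha=\xi_1+\xi_2$, $\beta=\xi_1+\xi_3$ and $\tau=\xi_1\xi_4-\xi_2\xi_3=\xi_1-\alpha\beta$. We have $D(u)=ND(\xi)$, with $D=\partial_\tau D=0$ at $\tau=0$ and $\partial_\tau^2D=\sum_i1/\xi_i\ge16$. By Taylor's formula, $D(\xi)=\zeta^2$ for a smooth function $\zeta$ with the sign of $\tau$. By convexity, $\partial_\tau\zeta\ge1$. Each derivative of $\zeta$ is bounded by a constant times a fixed negative power of $\min_i\xi_i$.

We need only finitely many derivatives, and we choose $r$ so large that the weights $\omega_j$ absorb all these powers. In particular, the functions
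$$G_j=\omega_j\,(1-e^{-N\zeta^2}),$$
extended by zero, are of class $C^{20}$, and their derivatives of order $k\le20$ are $O(N^{k/2})$.

*Summation.* Fix the margins $a=N\alpha$ and $b=N\beta$. The Euler–Maclaurin formula gives
$$\sum_{u_1>ab/N}G_j=N\int_0^\infty G_j\,d\tau-\sum_{k=2}^9\frac{B_{k+1}(\{-ab/N\})}{(k+1)!}\sum_{1\le l\le k/2}N^{l-k}c_{jkl}(\alpha,\beta)+O(N^{-4}),\tag{16}$$
where
$$c_{jkl}=\frac{(-1)^{l+1}}{l!}\,\partial_\tau^k\big(\omega_j\zeta^{2l}\big)\Big|_{\tau=0}.$$
These coefficients satisfy the hypothesis of Lemma 4. Since $\omega_0$ vanishes at $\tau=0$, we have $c_{0,2l,l}=0$. Since $\partial_\tau\omega_0<0$ there, $c_{031}<0$ on the whole open unit square.

Now sum (16) over $a$ and $b$. The remainders add up to $O(N^{-2})$. By the derivative bounds and Euler–Maclaurin, the integrals add up to $N^3\int_{\tau>0}G_j+O(N^{-2})$. Taking $\zeta$ as a coordinate turns this into $N^3\int_0^\infty\psi(\zeta)(1-e^{-N\zeta^2})\,d\zeta+O(N^{-2})$, with $\psi\in C^{10}$ compactly supported. By Taylor's formula, it is a Laurent polynomial in $\sqrt N$ up to $O(N^{-2})$.

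By (14), the Bernoulli term with indices $(j,k,l)$ contributes $O(N^{1-j/2+l-k})$ to $N^{4-4r}S_N$. Only $(1,2,1)$, $(2,2,1)$ and $(0,3,1)$ can exceed $O(N^{-3/2})$. Hence
$$N^{4-4r}S_N=\Pi(\sqrt N)+\frac{\Theta_1(N)}{\sqrt N}+\frac{\Theta_2(N)}N+O(N^{-3/2}),\tag{17}$$
where $\Pi$ is a Laurent polynomial, and $\Theta_1,\Theta_2$ are uniformly convergent series of periodic functions on $\mathbb Z$.

*The arithmetic terms.* The even part of $\Theta_2$ is a nonzero multiple of
$$\sum_{\nu\ge1}\nu^{-5}\sum_{s,t}c_{031}\Big(\frac s\nu,\frac t\nu\Big)\cos\frac{2\pi Nst}\nu .$$
All its coefficients have the same sign. At $N=0$ every cosine equals $1$, while at $N=1$ the cosine with $\nu=2$ and $s=t=1$ equals $-1$. So $\Theta_2$ is not constant.

On the other hand, $\Theta_i(N+m!)\to\Theta_i(N)$ as $m\to\infty$, for every $N\in\mathbb Z$. Thus $\Theta_i$ is constant if it has a limit at $+\infty$.

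Suppose that an approximation as in the theorem exists. Since $\sigma(N)R_N=O(N^{4r-1})$, equation (17) shows that $\Theta_1+N^{-1/2}\Theta_2$ is a finite sum of terms $cN^q(\log N)^j$, up to $o(N^{-1/2})$. A bounded sum of such terms has a limit, so $\Theta_1$ is constant. Subtracting this constant and multiplying by $\sqrt N$, we find that $\Theta_2$ is constant as well. This is a contradiction. ∎

## 5 CONCLUSION AND FUTURE WORK

We have shown that the approximation that proved so accurate for one multinomial variable has a counterpart, to every order, for every fixed and fully observed graphical model on finite-valued variables. The counterpart must allow logarithms and, with shared parameters, arbitrarily large denominators in the exponents. Once a variable is latent, it need not exist.

Our results concern growing sample size, and give no bound on the cost or the error as the graph grows. It would be useful to know how large $N$ must be before (12) is accurate, and to read the exponents $q_j$ directly from the graph. It also remains open which latent variable models have expandable regret, and in particular whether the Naive Bayes class does when its class variable is summed out.

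## References

Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Communications on Pure and Applied Mathematics*, *23*, 145–150.

Banić, N., & Elezović, N. (2026). *Discrete total variation under the multinomial, Part 3: Expectation under a general distribution.* arXiv:2610.41255.

Bonet, B. (2001). Instrumentality tests revisited. In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*.

Dowty, J. G. (2015). *Higher-order asymptotics for the parametric complexity.* arXiv:1510.00112.

Duarte, E., Marigliano, O., & Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, *27*, 135–154.

Essouabri, D. (1997). Singularités de séries de Dirichlet associées à des polynômes de plusieurs variables et applications en théorie analytique des nombres. *Annales de l'Institut Fourier*, *47*, 429–483.

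Fienberg, S. E., & Rinaldo, A. (2012). Maximum likelihood estimation in log-linear models. *Annals of Statistics*, *40*, 996–1023.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. *Annals of Mathematics*, *79*, 109–326.

Huh, J. (2014). Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics*, *5*, 1–17.

Jacquet, P., & Szpankowski, W. (2004). Markov types and minimax redundancy for Markov sources. *IEEE Transactions on Information Theory*, *50*, 1393–1402.

Kontkanen, P., Buntine, W., Myllymäki, P., Rissanen, J., & Tirri, H. (2003). Efficient computation of stochastic complexity. In *Proceedings of the 9th International Workshop on Artificial Intelligence and Statistics*.

Kontkanen, P., & Myllymäki, P. (2007). A linear-time algorithm for computing the multinomial stochastic complexity. *Information Processing Letters*, *103*, 227–233.

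Lauritzen, S. L. (1996). *Graphical models.* Oxford University Press.

Mononen, T., & Myllymäki, P. (2007). Fast NML computation for Naive Bayes models. In *Proceedings of the 10th International Conference on Discovery Science*.

Mononen, T., & Myllymäki, P. (2008). Computing the NML for Bayesian forests via matrices and generating polynomials. In *Proceedings of the IEEE Information Theory Workshop*.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*.

Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, *42*, 40–47.

Roos, T. (2008). Monte Carlo estimation of minimax regret with an application to MDL model selection. In *Proceedings of the IEEE Information Theory Workshop*.

Rusakov, D., & Geiger, D. (2005). Asymptotic model selection for naive Bayesian networks. *Journal of Machine Learning Research*, *6*, 1–35.

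Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, *23*, 3–17.

Silander, T., Leppä-aho, J., Jääsaari, E., & Roos, T. (2018). Quotient normalized maximum likelihood criterion for learning Bayesian network structures. In *Proceedings of the 21st International Conference on Artificial Intelligence and Statistics*.

Silander, T., Roos, T., Kontkanen, P., & Myllymäki, P. (2008). Factorized normalized maximum likelihood criterion for learning Bayesian network structures. In *Proceedings of the 4th European Workshop on Probabilistic Graphical Models*.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, *112*, 189–193.

Szpankowski, W. (1998). On asymptotics of certain recurrences arising in universal coding. *Problems of Information Transmission*, *34*, 142–146.

Takeuchi, J., & Barron, A. R. (2024). *Asymptotically minimax regret by Bayes mixtures.* arXiv:2406.17929.

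Todd, M. J. (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, *38*, 1006–1018.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory.* Cambridge University Press.

Xie, Q., & Barron, A. (2000). Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Transactions on Information Theory*, *46*, 431–445.

Yomdin, Y., & Comte, G. (2004). *Tame geometry with application in smooth analysis* (Lecture Notes in Mathematics 1834). Springer.
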